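\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Dd}{\mathrm{D}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bfk}{\mathbf{k}}
\newcommand{\bfr}{\mathbf{r}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{A short proof of the localization rate for depth-based\\ Kruskal--Wallis changepoint detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

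\begin{document}
\maketitle

\begin{abstract}
We revisit the localization theorem of Ramsay and Chenouri for the functional Kruskal--Wallis for covariance (FKWC) changepoint estimator, and give a short proof of it.
The depth ranks are centered at their observed segment averages, after which exchangeability controls the noise and one least squares inequality gives both the number and the locations of the changepoints.
The result is a finite sample bound (Theorem~\ref{thm::main}) whose rate is free of the Lipschitz constant and the Vapnik--Chervonenkis dimension of the depth.
The original statement is false as printed, and we prove it with two corrections (Corollary~\ref{cor::original}).
The jump size must be the difference in expected pooled ranks that appears in the original proof, and the dimension cannot grow arbitrarily with the sample size.
A counterexample is given for each.
\end{abstract}
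\begin{center}\small\textbf{\textit{Keywords---}} Depth function, Multiple changepoint, Rank statistics, Exchangeability\end{center}

\section{Introduction}

To detect changes in the variability of functional data robustly, \citet{RC} rank the observations by depth and maximize a penalized Kruskal--Wallis statistic over all segmentations.
Their main result, Theorem~3.1 of that paper,\footnote{Statements and numbering are those of the revised arXiv version, whose title is given in the references.} says that this FKWC estimator recovers the number of changepoints and localizes them at a nearly optimal rate.
The difficulty is that every rank depends on the whole sample, both through the ranking and through the estimated depth.
Their argument first applies a Vapnik--Chervonenkis (VC) bound and Talagrand's inequality to the depth.
It then compares sample and population rank means on every interval, and approximates the objective by a population objective uniformly over all segmentations.
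It ends with three separate arguments by contradiction.

We take a shorter route.
The observations in a true segment are exchangeable, and so are their sample ranks.
The ranks on an interval inside a segment are therefore a sample without replacement from the ranks of that segment.
If we take the \emph{observed} segment averages as the signal, then Hoeffding's inequality bounds the noise, whatever the depth function.
Regularity of the depth is needed only to check that neighboring averages differ.

The ingredients have precedents.
Exchangeability of depth ranks under the null hypothesis underlies the test of \citet{CMR}.
\citet{ART} use exchangeability within segments to calibrate a different procedure, based on local ranks, and \citet{Wei} apply Hoeffding's finite population inequality to permuted changepoint scores.
The way we pass from errors in depths to errors in ranks is standard \citep{ZH,CMR}.
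Our deterministic lemma has the same form as Theorem~3.1 of \citet{GA} for independent data, and deducing locations from a squared error bound is the approach of \citet{Lin}, see also \citet{Do}.
For independent sub-Gaussian data, \citet{WYR} obtain a rate that does not grow with the number of changepoints, by a longer case analysis.

Our contributions are the following.
First, we combine these ideas into a short proof of a finite sample localization bound (Theorem~\ref{thm::main}).
It uses three textbook inequalities and no result from the changepoint or depth literature.
It needs neither Talagrand's inequality nor a population objective function.
Second, we deduce the theorem of \citet{RC} with two corrections (Corollary~\ref{cor::original}), and show that it fails without either one.
As in the original, the number of changepoints, their spacing and their sizes may all vary with $n$.
In fixed dimension, with a single change or with two alternating laws, the corrections leave the statement unchanged.

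Section~\ref{sec::methods} recalls the model and the estimator, Section~\ref{sec::theory} states the results, and Section~\ref{sec::ex} gives the counterexamples.
Appendix~\ref{sec::proofs} contains the proof of Theorem~\ref{thm::main}.

\section{Methodology}\label{sec::methods}
\subsection{Preliminary assumptions}
The model and the estimator are those of \citet{RC}.
Let $n\geq 2$, write $[n]=\{1,\ldots,n\}$, and let $X_1,\ldots,X_n$ be random functions from $[0,1]^d$ to $\re^p$.
The changepoints $\bfk=\{k_1,\ldots,k_\ell\}$, where $0=k_0<k_1<\dots<k_{\ell+1}=n$, cut $[n]$ into segments $S_j=\{k_{j-1}+1,\ldots,k_j\}$, and the observations in each segment are identically distributed.
Put $n_j=|S_j|$ and $\Delta_n=\min_j n_j$.
\begin{condition}\label{cond::data}
The $X_i$ are independent, centered and differentiable on $(0,1)^d$. They and their partial derivatives are continuous, both pathwise and in mean square.
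\end{condition}
Let $h(x)$ list the components of $x$ together with their partial derivatives, so that it takes values in $\re^m$ with $m=p(d+1)$.
We use Condition~\ref{cond::data} only for independence and for the existence of $h(X_i)$.
As in \citet{RC}, the suprema and integrands below are assumed to be measurable.

\subsection{Multivariate functional depth functions}
An integrated depth is built from a multivariate depth $\Dd(z,\mu)\in[0,1]$ on $\re^m$, a probability measure $Q$ on an index set $\Omega$, and a measurable map $g(x,u)\in\re^m$.
For $u\in\Omega$, let $Y_i(u)=g(h(X_i),u)$.
Let $\hat\nu_u$ be the empirical measure of $Y_1(u),\ldots,Y_n(u)$, and let $\nu_u$ be the average of their laws.
The sample and population depths of $X_i$ are
\[
\widehat D_i=\int_\Omega \Dd(Y_i(u),\hat\nu_u)\,dQ(u)\qquad\text{and}\qquad D_i=\int_\Omega \Dd(Y_i(u),\nu_u)\,dQ(u).
\]
Note that $D_1,\ldots,D_n$ are independent.
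For halfspace depth, $\Dd(z,\mu)$ is the infimum of $\mu(H)$ over closed halfspaces $H\ni z$.
Combining it with $g(x,u)=x(u)$ and Lebesgue measure on $[0,1]^d$ gives the multivariate functional halfspace depth.

\subsection{Changepoint methodology}
The sample ranks are $\widehat R_i=\#\{a\in[n]\colon \widehat D_a\leq \widehat D_i\}$, and the population ranks $R_i$ are defined in the same way from the $D_i$.
A set $\bfr\subseteq[n-1]$ cuts $[n]$, after each of its elements, into $|\bfr|+1$ intervals, which we call its blocks.
Define
\[
\cW(\bfr)=\frac{12}{n(n+1)}\sum_{\text{blocks }I\text{ of }\bfr}\frac{1}{|I|}\Big(\sum_{i\in I}\widehat R_i\Big)^2-3(n+1).
\]
Given a penalty $\kappa_n>0$, the FKWC estimator $\hat\bfk=\{\hat k_1<\dots<\hat k_{\hat\ell}\}$ is a maximizer of $\cW(\bfr)-\kappa_n|\bfr|$.
Our results hold simultaneously for all maximizers, and tied sample ranks are allowed.

\section{Theoretical results}\label{sec::theory}
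\subsection{The number of changepoints is unknown}
We impose the regularity condition of \citet{RC}.\footnote{They write item 2 without $h$. We read it as a condition on the depths that are being ranked, which is how their proof uses it. The two readings agree in the examples of Section~\ref{sec::ex}.}
\begin{condition}\label{cond::depth}
For some $K>0$ and some class $\sF$ of Borel functions $\re^m\to[0,1]$ with VC dimension $1\leq V<\infty$:
\begin{enumerate}
\item For all probability measures $\mu,\mu'$, we have $\sup_z|\Dd(z,\mu)-\Dd(z,\mu')|\leq K d_\sF(\mu,\mu')$, where $d_\sF(\mu,\mu')=\sup_{f\in\sF}|\int f\,d(\mu-\mu')|$.
\item The distribution function of each $D_i$ is $K$-Lipschitz.
\end{enumerate}
\end{condition}
Since $D_i\in[0,1]$, item 2 forces $K\geq 1$.
We measure the size of the changes by
\[
\delta_n=\min_{j\in[\ell]}|\theta_{j+1}-\theta_j|,\qquad\text{where }\theta_j=\E R_i/n\text{ for }i\in S_j.
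\]

\begin{theorem}\label{thm::main}
There is a universal constant $C$ with the following property.
Let $n\geq2$ and $d,p,\ell\geq1$, and suppose that Conditions~\ref{cond::data} and~\ref{cond::depth} hold.
If
\begin{gather}
192\,\ell\log n\leq\kappa_n\leq\frac{\Delta_n\delta_n^2}{8\ell},\label{eqn::penalty}\\
n\delta_n^2\geq CK^4(V+\log n),\label{eqn::size}
\end{gather}
then
\[
\Pr\left(\hat\ell=\ell\ \text{ and }\ \max_{j\in[\ell]}|\hat k_j-k_j|\leq\frac{192\,\ell\log n}{\delta_n^2}\right)\geq 1-\frac4n.
\]
\end{theorem}
The proof is in Appendix~\ref{sec::proofs}.
To recover the form given by \citet{RC}, let the model vary with $n$ and put $\lambda_n=K^3\ell\sqrt V\log n$.

\begin{corollary}[Theorem 3.1 of \citealp{RC}, corrected]\label{cor::original}
Suppose that $\ell\geq1$ and that Conditions~\ref{cond::data} and~\ref{cond::depth} hold with $K$ and $V$ fixed or, more generally, with $K=O(1)$ and $V=O(\log^2n)$.
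If $\kappa_n\leq\Delta_n\delta_n^2/(8\ell)$ and $\lambda_n=o(\kappa_n)$, then for all large $n$,
\[
\Pr\left(\hat\ell=\ell\ \text{ and }\ \max_{\hat k\in\hat\bfk}\min_{k\in\bfk}|\hat k-k|\leq\frac{192\,\lambda_n}{\delta_n^2}\right)\geq 1-\frac4n.
\]
The restrictions on $K$ and $V$ may be replaced by \eqref{eqn::size}.
\end{corollary}
\begin{proof}
We have $\ell\log n\leq\lambda_n=o(\kappa_n)$, which gives \eqref{eqn::penalty} for large $n$.
Also, $K^4(V+\log n)=O(\lambda_n)=o(\kappa_n)$ and $\kappa_n\leq n\delta_n^2$, which gives \eqref{eqn::size}.
Now apply Theorem~\ref{thm::main}.
\end{proof}

\begin{remark}[The jump size]\label{rem::jump}
Let $F_j$ be the distribution function of $D_i$ for $i\in S_j$, and let $p_{ja}=\int F_a\,dF_j$.
Then $p_{ja}+p_{aj}=1$ and
\begin{equation}\label{eqn::theta}
\theta_j=\frac1{2n}+\sum_{a=1}^{\ell+1}\frac{n_a}{n}\,p_{ja}.
\end{equation}
The original statement has $\tau_n=\min_{j\in[\ell]}(p_{j+1,j}-1/2)$ in place of $\delta_n$.
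If there is one changepoint, or if the segments alternate between two laws as in the epidemic model, then \eqref{eqn::theta} gives $\theta_{j+1}-\theta_j=p_{j+1,j}-1/2$, and so $\delta_n^2=\tau_n^2$.
In general, the original proof works with $\theta_{j+1}-\theta_j$, written there as $b_{n,j+1}-b_{n,j}$, and at the last step bounds its square below by $\tau_n^2$.
Example~\ref{ex::dice} shows that this bound, and the statement with $\tau_n$, can fail when there are three laws.
\end{remark}

\begin{remark}[The dimension]\label{rem::dim}
The original conclusion is asserted for all $d,p\geq1$.
If the dimension and $K$ are understood to be fixed as $n$ grows, then Corollary~\ref{cor::original} adds no restriction on them.
If the dimension may grow, then Example~\ref{ex::dim} shows that a condition such as \eqref{eqn::size} is needed.
The rate in Theorem~\ref{thm::main} is smaller than $\lambda_n/\delta_n^2$ by a factor of order $K^3\sqrt V$.
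\end{remark}

\begin{remark}
Lemmas~\ref{lem::ls}(i) and~\ref{lem::noise} alone give $\Pr(\hat\ell\leq\ell)\geq1-1/n$ whenever $\kappa_n\geq96(\ell+1)\log n$.
This does not require Condition~\ref{cond::depth}, and it covers the case $\ell=0$.
\end{remark}

\subsection{The number of changepoints is known}
Let $\hat\bfk_\ell$ maximize $\cW(\bfr)$ subject to $|\bfr|=\ell$, where $\ell\geq1$.
\begin{corollary}
If Conditions~\ref{cond::data} and~\ref{cond::depth} and \eqref{eqn::size} hold, and $\Delta_n\delta_n^2\geq1536\,\ell^2\log n$, then $\hat\bfk_\ell$ satisfies the conclusion of Theorem~\ref{thm::main}.
\end{corollary}
\begin{proof}
The penalty $\kappa_n=192\,\ell\log n$ satisfies \eqref{eqn::penalty}, and when $\hat\ell=\ell$, the set $\hat\bfk_\ell$ also maximizes the penalized objective.
\end{proof}

\section{Counterexamples}\label{sec::ex}
These examples justify the two corrections, and play no part in the proof of Theorem~\ref{thm::main}.
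Both use halfspace depth, which satisfies item 1 of Condition~\ref{cond::depth} for any $K\geq1$, with $\sF$ the indicators of halfspaces and $V=m+1$.
The first uses the classical nontransitive dice formed from the rows of the $3\times3$ magic square.
The conflict between pairwise and pooled ranks for such dice is well known \citep{BH,Brunner}.

\begin{example}[$\delta_n$ cannot be replaced by $\tau_n$]\label{ex::dice}
Take $d=p=1$, three segments of length $n/3$, and the multivariate functional halfspace depth.
Let $A_i$ be uniform on
\[
\{3,5,7\},\qquad\{1,6,8\},\qquad\{2,4,9\}
\]
in the first, second and third segment, respectively.
Given $A_i$, let $U_i$ be uniform on $((A_i-1)/9,A_i/9)$.
Let $X_i$ be the constant function $\pm(1-U_i)$, with an independent fair sign.
Then $\nu_u$ is uniform on $[-1,1]\times\{0\}$, so $D_i=U_i/2$, and both conditions hold with $K=6$ and $V=3$.
Counting pairs gives $p_{21}=p_{32}=5/9$, so $\tau_n=1/18$.
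Hence $\kappa_n=\sqrt n$ satisfies $\lambda_n=o(\kappa_n)$ and $\kappa_n=o(\Delta_n\tau_n^2/\ell)$, and the original statement asserts that $\Pr(\hat\ell=2)\to1$.

In fact, $\Pr(\hat\ell=0)\to1$.
The pooled law of the $U_i$ is uniform and each die has mean $5$, so \eqref{eqn::theta} gives $\theta_1=\theta_2=\theta_3=1/2+1/(2n)$.
Any interval $I\subseteq[n]$ splits into at most three pieces, each inside a segment.
By Lemmas~\ref{lem::noise} and~\ref{lem::signal}, with probability at least $1-4/n$, every interval therefore satisfies
\[
\Big|\sum_{i\in I}(\widehat R_i/n-\theta_1)\Big|\leq3\sqrt{2|I|\log n}+|I|\cdot O\big(\sqrt{(\log n)/n}\big)\leq\sqrt{L|I|},
\]
where $L=O(\log n)$.
Lemma~\ref{lem::ls}(i), applied to \eqref{eqn::ls} with a constant vector $\mu$ and no changepoints, now gives $\hat\ell=0$ for large $n$.
\end{example}

\begin{example}[The dimension cannot be arbitrary]\label{ex::dim}
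Take $d=1$, $p=n$ and two segments of length $n/2$.
Let the $\Theta_i$ be uniform on the unit sphere of $\re^p$.
Let $G$ be distributed as the logarithm of the absolute value of one coordinate of $\Theta_i$, and choose $a>0$ with $\Pr(|G|\leq a)\geq1/2$.
For $i\in S_j$, let $B_i$ be independent of $\Theta_i$ with density $f_j(s)=e^{-|s/a+j|}/(2a)$, and put $Z_i=e^{B_i}\Theta_i$.
Let $X_i$ be the constant function $Z_i/(1+\norm{Z_i})$, which is bounded and symmetric, and so satisfies Condition~\ref{cond::data}.
Let $Q$ be uniform on $[0,1]$, and let $g(x,u)=x(u)/(1-\norm{x(u)})$ when $\norm{x(u)}<1$, and zero otherwise.
Then $Y_i(u)=(Z_i,0)$.

By spherical symmetry, $D_i=\psi(B_i)$, where $\psi(s)=\frac12\Pr(B+G\geq s)$ and $B$ is independent of $G$ with density $(f_1+f_2)/2$.
Since $f_j(s-t)\geq f_j(s)/e$ for $|t|\leq a$,
\[
-\psi'(s)\geq\tfrac14\,\E f_j(s-G)\geq f_j(s)/(8e).
\]
Thus each $D_i$ has density at most $8e$, and Condition~\ref{cond::depth} holds with $K=8e$ and $V=2n+1$.
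Moreover, $\delta_n=\tau_n=\Pr(B_1\geq B_n)-1/2$ is a positive constant that does not depend on $a$ or $n$.
Hence $\kappa_n=n^{3/4}$ satisfies $\lambda_n=o(\kappa_n)$ and $\kappa_n=o(\Delta_n\delta_n^2)$.
However, $Z_1,\ldots,Z_n$ are almost surely linearly independent, so each is separated from the others by a hyperplane.
Then every $\widehat D_i$ equals $1/n$, the function $\cW$ is constant, and $\hat\ell=0$.
\end{example}

\begin{thebibliography}{99}
\bibitem[Brown and Hettmansperger(2002)]{BH}
Brown, B.~M. and Hettmansperger, T.~P. (2002).
Kruskal--Wallis, multiple comparisons and Efron dice.
\emph{Australian \& New Zealand Journal of Statistics}, 44:427--438.

\bibitem[Brunner et~al.(2018)]{Brunner}
Brunner, E., Konietschke, F., Bathke, A.~C., and Pauly, M. (2018).
Ranks and pseudo-ranks: Paradoxical results of rank tests.
arXiv:1802.05650.

\bibitem[Chenouri et~al.(2020)]{CMR}
Chenouri, S., Mozaffari, A., and Rice, G. (2020).
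Robust multivariate change point analysis based on data depth.
\emph{Canadian Journal of Statistics}, 48:417--446.

\bibitem[Cui et~al.(2025)]{ART}
Cui, X., Geng, H., Wang, G., Wang, Z., and Zou, C. (2025).
ART: Distribution-free and model-agnostic changepoint detection with finite-sample guarantees.
arXiv:2501.04475.

\bibitem[Do et~al.(2026)]{Do}
Do, L., Do, D., and McKinley, S.~A. (2026).
Consistency of penalized maximum likelihood estimation for multidimensional change-in-velocity detection.
arXiv:2610.04191.

\bibitem[Garreau and Arlot(2018)]{GA}
Garreau, D. and Arlot, S. (2018).
Consistent change-point detection with kernels.
\emph{Electronic Journal of Statistics}, 12:4440--4486. arXiv:1612.04740.

\bibitem[Hoeffding(1963)]{Hoeffding}
Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30.

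\bibitem[Lin et~al.(2016)]{Lin}
Lin, K., Sharpnack, J., Rinaldo, A., and Tibshirani, R.~J. (2016).
Approximate recovery in changepoint problems, from $\ell_2$ estimation error rates.
arXiv:1606.06746.

\bibitem[McDiarmid(1989)]{McD}
McDiarmid, C. (1989).
On the method of bounded differences.
In \emph{Surveys in Combinatorics, 1989}, pages 148--188. Cambridge University Press.

\bibitem[Ramsay and Chenouri(2025)]{RC}
Ramsay, K. and Chenouri, S. (2025).
Robust changepoint detection in the variability of multivariate functional data.
\emph{Journal of Nonparametric Statistics}. doi:10.1080/10485252.2025.2503891. arXiv:2112.01611, first posted in 2021.

\bibitem[van der Vaart and Wellner(1996)]{VW}
van der Vaart, A.~W. and Wellner, J.~A. (1996).
\emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Wang et~al.(2020)]{WYR}
Wang, D., Yu, Y., and Rinaldo, A. (2020).
Univariate mean change point detection: Penalization, CUSUM and optimality.
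\emph{Electronic Journal of Statistics}, 14:1917--1961. arXiv:1810.09498.

\bibitem[Wei et~al.(2026)]{Wei}
Wei, Z., Bao, Y., Ren, H., and Chen, N. (2026).
Interval localization for multiple change-points with error rate control.
arXiv:2610.10271.

\bibitem[Zuo and He(2006)]{ZH}
Zuo, Y. and He, X. (2006).
On the limiting distributions of multivariate depth-based rank sum statistics and related tests.
\emph{The Annals of Statistics}, 34:2879--2896.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec::proofs}
We use three classical inequalities.
\begin{itemize}
\item \emph{Hoeffding's inequality} \citep[Section 6]{Hoeffding}.
The sum of $q$ draws without replacement from a list of numbers in $[0,1]$ differs from its mean by more than $t$ with probability at most $2\exp(-2t^2/q)$.
\item \emph{The bounded differences inequality} \citep{McD}.
Let $\phi$ be a function of independent variables that changes by at most $c_i$ when the $i$th variable is changed, and let $\sum_i c_i^2\leq\sigma^2$.
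Then $\Pr(\phi-\E\phi>\sigma\sqrt{\log n})\leq n^{-2}$.
\item \emph{The VC bound} \citep[Lemma 2.3.6, Corollary 2.2.8 and Theorem 2.6.7]{VW}.
For independent $Y_1,\ldots,Y_n$, not necessarily identically distributed, and a $[0,1]$-valued class $\sF$ of VC dimension $V\geq1$, we have $\E\sup_{f\in\sF}|n^{-1}\sum_i(f(Y_i)-\E f(Y_i))|\leq C_0\sqrt{V/n}$, where $C_0$ is universal.\footnote{This reference defines $V$ through subgraphs. If $V$ is instead defined through the sets $\{f>s\}$, the bound follows from the case of indicators, because $f=\int_0^1\one\{f>s\}\,ds$.}
\end{itemize}

Put $y_i=\widehat R_i/n\in[0,1]$, and let $\Pi_\bfr$ be the orthogonal projection of $\re^n$ onto the vectors that are constant on the blocks of $\bfr$.
Then $\cW(\bfr)=\frac{12n}{n+1}\norm{\Pi_\bfr y}^2-3(n+1)$.
By Pythagoras' theorem,
\begin{equation}\label{eqn::ls}
\hat\bfk\ \text{ minimizes }\ \norm{y-\Pi_\bfr y}^2+\gamma|\bfr|,\qquad\text{where }\gamma=\frac{n+1}{12n}\,\kappa_n\in\Big(\frac{\kappa_n}{12},\frac{\kappa_n}{8}\Big].
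\end{equation}
Our first lemma is a deterministic fact about such minimizers.

\begin{lemma}\label{lem::ls}
Let $\bfk=\{k_1<\dots<k_\ell\}\subseteq[n-1]$ and $y,\mu\in\re^n$, with $\mu$ constant on the blocks of $\bfk$.
Suppose that $|\sum_{i\in I}(y_i-\mu_i)|\leq\sqrt{L|I|}$ for every interval $I$ inside one of these blocks.
Let $\hat\bfk$ minimize $\norm{y-\Pi_\bfr y}^2+\gamma|\bfr|$, where $\gamma>4(\ell+1)L$.
\begin{enumerate}
\item[(i)] We have $\hat\ell\leq\ell$.
\item[(ii)] Suppose also that $\ell\geq1$, the blocks of $\bfk$ have length at least $\Delta\in\mathbb N$, $|\mu_{k_j+1}-\mu_{k_j}|\geq\delta>0$ for all $j\in[\ell]$, and $\gamma\leq\Delta\delta^2/(16\ell)$.
Then $\hat\ell=\ell$ and $\max_j|\hat k_j-k_j|\leq24\ell L/\delta^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\xi=y-\mu$ and $v=\Pi_{\hat\bfk}y-\mu$.
Comparing $\hat\bfk$ with $\bfk$ and using $\norm{y-\Pi_\bfk y}\leq\norm{\xi}$ gives $\norm{\xi-v}^2+\gamma\hat\ell\leq\norm{\xi}^2+\gamma\ell$, that is,
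\[
\norm{v}^2\leq2\langle\xi,v\rangle+\gamma(\ell-\hat\ell).
\]
The set $\bfk\cup\hat\bfk$ has at most $\ell+\hat\ell+1$ blocks.
On each such block $I$, the vector $v$ has a constant value $v_I$, so $I$ contributes at most $2|v_I|\sqrt{L|I|}\leq\frac12|I|v_I^2+2L$ to $2\langle\xi,v\rangle$.
Summing over the blocks and rearranging,
\begin{equation}\label{eqn::basic}
\tfrac12\norm{v}^2\leq2L(2\ell+1)+(\gamma-2L)(\ell-\hat\ell).
\end{equation}
If $\hat\ell>\ell$, the right side would be at most $4(\ell+1)L-\gamma<0$. This proves (i).

For (ii), let $t_j$ be the smaller of $\Delta$ and the distance from $k_j$ to $\hat\bfk$ (which is infinite if $\hat\bfk$ is empty).
On $\{k_j-t_j+1,\ldots,k_j+t_j\}$ the vector $\Pi_{\hat\bfk}y$ is constant, whereas $\mu$ takes two values at least $\delta$ apart, $t_j$ times each.
Hence
\begin{equation}\label{eqn::miss}
t_j\delta^2/2\leq\norm{v}^2.
\end{equation}
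The right side of \eqref{eqn::basic} is less than $\gamma+\gamma\ell$, so $\norm{v}^2<4\gamma\ell\leq\Delta\delta^2/4$ and $t_j<\Delta/2$.
Each of the $\ell$ disjoint intervals $(k_j-\Delta/2,k_j+\Delta/2)$ therefore contains a point of $\hat\bfk$.
With (i), this gives $\hat\ell=\ell$ and $t_j=|\hat k_j-k_j|$.
Now \eqref{eqn::basic} reads $\norm{v}^2\leq4L(2\ell+1)\leq12\ell L$, and \eqref{eqn::miss} finishes the proof.
\end{proof}

Next we bound the noise around the observed segment averages $\hat\theta_j=n_j^{-1}\sum_{i\in S_j}y_i$.

\begin{lemma}\label{lem::noise}
Under Condition~\ref{cond::data}, with probability at least $1-1/n$, we have $|\sum_{i\in I}(y_i-\hat\theta_j)|\leq\sqrt{2|I|\log n}$ for every $j\in[\ell+1]$ and every interval $I\subseteq S_j$.
\end{lemma}
\begin{proof}
Fix $I\subseteq S_j$, and shuffle the observations in $S_j$ by an independent uniform permutation $\pi$.
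This preserves the law of the sample.
It leaves each $\hat\nu_u$ unchanged, so it only permutes the ranks in $S_j$, and it leaves $\hat\theta_j$ unchanged.
Thus $\sum_{i\in I}(y_i-\hat\theta_j)$ has the same law as $\sum_{i\in I}(y_{\pi(i)}-\hat\theta_j)$.
Given the data, the latter is a centered sum of $|I|$ draws without replacement from $(y_i)_{i\in S_j}$.
By Hoeffding's inequality, the bound fails for $I$ with probability at most $2n^{-4}$.
There are at most $n^2$ intervals, and $2n^{-2}\leq1/n$.
\end{proof}

It remains to compare $\hat\theta_j$ with $\theta_j$. This is the only step that uses Condition~\ref{cond::depth}.

\begin{lemma}\label{lem::signal}
Under Conditions~\ref{cond::data} and~\ref{cond::depth}, with probability at least $1-3/n$,
\[
\max_{j\in[\ell+1]}|\hat\theta_j-\theta_j|\leq(2C_0+3)K^2\sqrt{\frac{V+\log n}{n}}+\sqrt{\frac{5\log n}{\Delta_n}}.
\]
\end{lemma}
\begin{proof}
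Let $M=\int d_\sF(\hat\nu_u,\nu_u)\,dQ(u)$, so that $\max_i|\widehat D_i-D_i|\leq KM$.
Fubini's theorem and the VC bound give $\E M\leq C_0\sqrt{V/n}$, and changing one observation moves $M$ by at most $1/n$.
By bounded differences, outside an event of probability at most $n^{-2}$,
\[
2\max_i|\widehat D_i-D_i|\leq\eta,\qquad\text{where }\eta=2K\big(C_0\sqrt V+\sqrt{\log n}\big)/\sqrt n.
\]
In that case, for every $j$,
\[
T_j(-\eta)\leq\hat\theta_j\leq T_j(\eta),\qquad\text{where }T_j(s)=\frac{1}{nn_j}\sum_{i\in S_j}\sum_{a=1}^n\one\{D_a\leq D_i+s\}.
\]
Now $\E T_j(0)=\theta_j$.
For $a\neq i$, independence and item 2 of Condition~\ref{cond::depth} show that $\Pr(D_a\leq D_i+s)$ is $K$-Lipschitz in $s$.
The terms with $a=i$ have total weight $1/n$.
Hence $|\E T_j(\pm\eta)-\theta_j|\leq K\eta+1/n$, which is at most the first term of the claimed bound.

Changing $D_i$ moves $T_j(s)$ by at most $2/n_j$ if $i\in S_j$, and by at most $1/n$ otherwise.
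The squares of these bounds sum to at most $4/n_j+1/n\leq5/\Delta_n$.
So each of $T_j(\eta)-\E T_j(\eta)$ and $\E T_j(-\eta)-T_j(-\eta)$ exceeds the second term with probability at most $n^{-2}$.
The exceptional events have total probability at most $(2n+1)n^{-2}\leq3/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm::main}]
Take $C=64(2C_0+3)^2$, and work on the event, of probability at least $1-4/n$, on which the bounds of Lemmas~\ref{lem::noise} and~\ref{lem::signal} both hold.
The first term in Lemma~\ref{lem::signal} is at most $\delta_n/8$ by \eqref{eqn::size}.
So is the second, because \eqref{eqn::penalty} gives $\Delta_n\delta_n^2\geq1536\log n$.
Therefore $|\hat\theta_{j+1}-\hat\theta_j|\geq\delta_n/2$ for all $j\in[\ell]$.

Set $\mu_i=\hat\theta_j$ for $i\in S_j$, and take $L=2\log n$, $\Delta=\Delta_n$ and $\delta=\delta_n/2$.
By \eqref{eqn::penalty} and \eqref{eqn::ls},
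\[
4(\ell+1)L\leq16\,\ell\log n\leq\frac{\kappa_n}{12}<\gamma\leq\frac{\kappa_n}{8}\leq\frac{\Delta\delta^2}{16\ell}.
\]
Lemma~\ref{lem::ls}(ii) is deterministic, so it applies to this random $\mu$.
It gives $\hat\ell=\ell$ and $\max_j|\hat k_j-k_j|\leq24\ell L/\delta^2=192\,\ell\log n/\delta_n^2$.
\end{proof}

\end{document}
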